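\documentclass[prl,twocolumn,amsmath]{revtex4}
\usepackage{amssymb,amsfonts,amsmath}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{Zipf's law and the power spectrum of a Gaussian hidden field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A hidden variable shared by $N$ binary spins can make their joint distribution obey Zipf's law. In a spike train, however, the hidden stimulus changes while a word is being emitted. We ask how much it may change, and answer the question for stationary Gaussian fields of bounded mean and variance. Zipf's law, meaning equality of the extensive parts of energy and entropy from the top rank to the typical rank, holds if and only if the largest eigenvalue $\lambda$ of the field's covariance diverges with $N$. For a fixed stimulus ensemble, this says that the power spectrum is unbounded. Away from the ends of this range of ranks, energy exceeds entropy by an amount of order $N/(1+\lambda)$, up to $O(\log N)$. Both statements survive refractoriness. For conditionally independent spins we also find the exact leading correction for an Ornstein--Uhlenbeck field with correlation time $1\ll\tau\ll N/\log N$, and show that a zero-mean field with $1/t$ correlations gives Zipf's law while the specific heat and the information between the halves of a word both stay bounded.
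\end{abstract}

\maketitle

Activity patterns of neurons, and many other high-dimensional biological data, have frequencies roughly inversely proportional to their ranks \cite{mora}. Let $p_1\ge p_2\ge\cdots$ be the ordered probabilities of the states, or words, of $N$ binary spins. The word of rank $r$ has energy $E=-\log p_r$ and entropy $S=\log r$, and its departure from Zipf's law is
\begin{equation}
\Delta(r)=E-S=-\log (rp_r)\ge0 .
\end{equation}
Let $H$ be the Shannon entropy of the distribution, and call $e^H$ the typical rank. As in Refs.~\cite{mora,snm}, we compare extensive parts, and say that \emph{Zipf's law holds} if
\begin{equation}
\max_{1\le r\le e^{H-1}}\Delta(r)=o(N).
\label{zipf}
\end{equation}

Schwab, Nemenman and Mehta \cite{snm} showed that energy and entropy agree, with no tuning, when the spins share a few fluctuating hidden parameters. Their saddle-point argument keeps the number of these parameters fixed as $N$ grows. Their experimental example is of a different kind. It is a fly neuron whose spins are successive time bins, and each bin sees its own value of a moving stimulus. This raises a question: how fast may the hidden variable move before Zipf's law is lost?

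Later work ties the law to large fluctuations. Aitchison, Corradi and Latham \cite{acl} allow high-dimensional hidden variables and obtain it from an energy variance of order $N^2$. Ngampruetikorn, Nemenman and Schwab \cite{nns} let the variance of a common field shrink with $N$. They define criticality by a superlinear energy variance, or by diverging information between the halves of the system, and examine Zipf's law as a signature of it. Dynamical hidden fields have been simulated to explain other scaling laws \cite{morrell}. None of these works gives a criterion for a field that decorrelates within a word.

Here we give a necessary and sufficient criterion for stationary Gaussian fields, with matching bounds on $\Delta$. It depends only on the height of the spectral peak, and it can be met with neither of the signatures of Ref.~\cite{nns}. Several ingredients have precedents. Marton and Shields \cite{marton} showed that concentration of measure makes atypical energies exponentially rare. Wu \emph{et al.} \cite{wu} built an ergodic process whose top word has subexponentially small probability. Spectral singularities at zero frequency are known to make it cheap for a Gaussian process to stay positive \cite{persist}, and we borrow the method of shifting the field. Our use of conductance on ranked states is in the spirit of Ref.~\cite{ls}.

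{\em A simple model --- }
Give each spin $\sigma_t=\pm1$ its own field,
\begin{equation}
P(\bs|h)=\prod_{t=1}^N\frac{e^{h_t\sigma_t}}{2\cosh h_t},
\qquad P(\bs)=\av{P(\bs|h)} .
\label{model}
\end{equation}
Here $(h_t)_{t\in\mathbb Z}$ is a stationary Gaussian sequence with mean $\mu$, covariance $C(t)$ and variance $v=C(0)>0$. Its law may depend on $N$, provided $|\mu|,v\le B$ for a fixed $B$. We write $C$ for the $N\times N$ covariance matrix and $\lambda\le BN$ for its largest eigenvalue. The common field of Ref.~\cite{snm} has $C(t)=v$ and $\lambda=Nv$.

Let $\phi(x)=1/(1+e^{-2x})$ be the probability of an up spin, $b$ the binary entropy function, and $\eta(x)=b(\phi(x))$. Since $H\ge N\av{\eta(h_1)}$, the range of log ranks in Eq.~(\ref{zipf}) is extensive. Let $M(r)=p_1+\dots+p_r$, and let $\Phi$ be the normal distribution function. The letters $c,K$ denote positive constants that may change between formulas. The standard concentration inequalities we use are in Ref.~\cite{blm}.

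With $N$ hidden variables we need a substitute for the saddle point. It is supplied by the Gaussian Poincar\'e inequality, $\Var\,G(h)\le\lambda\av{|\nabla G|^2}$.

\medskip\noindent
{\bf Lemma.} \emph{For the model (\ref{model}) and every rank $r$,}
\begin{align}
rp_r&\ge \frac{M(r)[1-M(r)]}{(1+\lambda)N},\label{cheeger}\\
rp_r&\le\min\{M(r),\,2[1-M(\lfloor r/2\rfloor)]\}.\label{trivial}
\end{align}

\emph{Proof.} Equation (\ref{trivial}) holds because $p_r$ is nonincreasing. For a function $F(\bs)$, put $G(h)=\av{F|h}$. Then $\nabla G=\Cov(F,\bs|h)$. The matrix $\Cov(\bs|h)$ has norm at most one, so $|\nabla G|^2\le\Var(F|h)$ by Cauchy--Schwarz. The law of total variance gives
\begin{equation}
\Var\,F\le(1+\lambda)\av{\Var(F|h)} .
\label{total}
\end{equation}
Let $D_tF$ be the change in $F$ when $\sigma_t$ goes from $-1$ to $1$. The Efron--Stein inequality reads
\begin{equation}
\Var(F|h)\le\sum_t\phi(h_t)[1-\phi(h_t)]\av{(D_tF)^2|h}.
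\label{es}
\end{equation}
Take $F$ to be the indicator of the top $r$ words. The right side is then a sum over pairs $\bs,\bs'$ that differ in one spin, with $\bs$ among these words and $\bs'$ not. Each pair contributes at most $P(\bs'|h)$, whose average is at most $p_r$. There are at most $Nr$ pairs, and $\Var\,F=M(1-M)$. $\square$

\medskip
Conditioning on whether a word is among the top $r$ gives $H\le\log 2+\log r+[1-M(r)]N\log2$. Hence $1-M(r)\ge1/(3N)$ for $r\le e^{H-1}$, and in this range
\begin{equation}
0\le\Delta(r)+\log M(r)\le\log[3(1+\lambda)N^2].
\label{mass}
\end{equation}
In particular $\Delta(r)\le\Delta(1)+O(\log N)$. Up to logarithms, the rank-frequency plot cannot fall faster than $1/r$ before the typical rank. Zipf's law is the case in which this bound is saturated, and it holds exactly when $p_1=e^{-o(N)}$. We now determine when that happens.

\medskip\noindent
{\bf Theorem 1.} \emph{Fix $\epsilon>0$. For the model (\ref{model}), the following hold for large $N$, with constants depending only on $B$ and $\epsilon$.}

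\emph{(a) For $\epsilon N\le\log r\le H-\epsilon N$,}
\begin{equation}
\frac{cN}{1+\lambda}\le\Delta(r)\le\frac{KN}{1+\lambda}+K\log N .
\label{main}
\end{equation}
\emph{The lower bound extends down to $r=1$, and the upper bound extends up to $r\le e^{H-1}$.}

\emph{(b) Over any range of ranks $r_0\le r\le r_0e^{\epsilon N}\le2^N$,}
\[
\max\Delta-\min\Delta\ge cN/(1+\lambda)-K\log N .
\]

\emph{Consequently, Zipf's law holds if and only if $\lambda\to\infty$.}

\medskip
Part (b) shows that for bounded $\lambda$ the plot has no extensive stretch of slope $-1$, whatever intercept is allowed.

\emph{Proof of the upper bound.} We look for a cheap shift of the field that freezes most spins. Write $h_t=\mu+a_t\cdot\xi$ for $-N<t<2N$, where $\xi$ is a standard Gaussian vector and $a_t\cdot a_{t'}=C(t-t')$. Let $\psi$ be a unit top eigenvector of $C$. It could be small on many sites, so we use all of its translates,
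\[
e_j=\frac1\lambda\sum_{t=1}^N\psi_t\,a_{t+j},\qquad |j|<N .
\]
By stationarity $|e_j|^2=1/\lambda$, and $a_t\cdot e_j=\psi_{t-j}$ whenever $1\le t-j\le N$. Thus $\sum_j(a_t\cdot e_j)^2\ge1$ for $1\le t\le N$.

Put $\zeta=L\sum_jg_je_j$, with independent standard Gaussians $g_j$ and a constant $L$. The mean of $|\zeta|^2$ is at most $2L^2N/\lambda$. Each $u_t=a_t\cdot\zeta$ is Gaussian with variance at least $L^2$, so the mean of $e^{-2|u_t|}$ is at most $1/L$. By Markov's inequality we can fix a realization with
\begin{equation}
|\zeta|^2\le \frac{6L^2N}{\lambda},\qquad
\sum_{t=1}^Ne^{-2|u_t|}\le\frac{3N}{L}.
\end{equation}

Shifting $\xi$ by $\zeta$ turns the field into $h+u$. Spin $t$ then disagrees with the sign of $u_t$ with probability at most $\av{e^{2|h_t|}}e^{-2|u_t|}$. Choose $0<\delta<1/2$ with $b(\delta)\le\epsilon$, and then $L$ so that the mean number of disagreements is at most $\delta N/2$. The set $A$ of words with at most $\delta N$ disagreements has shifted probability at least $1/2$, and $|A|\le e^{Nb(\delta)}\le r$. The likelihood ratio of the shift has second moment $e^{|\zeta|^2}$, so Cauchy--Schwarz gives $M(r)\ge P(A)\ge e^{-|\zeta|^2}/4$. When $\lambda<1$ we use $M(r)\ge2^{-N}$ instead. In both cases $-\log M(r)\le KN/(1+\lambda)+\log4$, and Eq.~(\ref{mass}) gives the bound.

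\emph{Proof of the lower bound.} Generate the word from a standard Gaussian vector $X=(\xi,z)\in\mathbb R^{2N}$. Set $h=\mu+C^{1/2}\xi$, and let $\sigma_t$ be the sign of $y_t=\phi(h_t)-\Phi(z_t)$. If $X$ is replaced by $X'$, then $y_t$ moves by at most $d_t=(|h_t-h_t'|+|z_t-z_t'|)/2$, and $\sum_td_t^2\le(1+\lambda)|X-X'|^2$. For any $w>0$, the Hamming distance between the two words therefore obeys
\begin{equation}
\mathrm{dist}(\bs,\bs')\le n(X)+(1+\lambda)|X-X'|^2/w^2 ,
\label{ham}
\end{equation}
where $n(X)$ counts the bins with $|y_t|\le w$. Given $h$, these events are independent and each has probability at most $2w$.

Let $\Omega_r$ be the set of $X$ that produce one of the top $r$ words. Talagrand's transport inequality \cite{talagrand} couples $X$ to a Gaussian vector $X'$ conditioned on $\Omega_r$, in such a way that $\av{|X-X'|^2}\le-2\log M(r)$. The word $\bs$ is determined by $\bs'$ and the set of bins where they differ, so
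\[
H\le\log r+N\,b\big(\av{\mathrm{dist}(\bs,\bs')}/N\big).
\]
If $\log r\le H-\epsilon N$, the mean distance is thus at least $\delta N$, with $\delta$ as above. Taking $w=\delta/4$ makes $\av{n}\le\delta N/2$, and Eq.~(\ref{ham}) yields
\begin{equation}
\Delta(r)\ge-\log M(r)\ge\frac{\delta w^2N}{4(1+\lambda)} .
\label{lower}
\end{equation}

\emph{Proof of (b).} By Jensen's inequality, every word has probability at least $e^{-K_0N}$, with $K_0$ depending only on $B$. Now choose $0<\delta<1/4$ with $b(2\delta)\le\epsilon/4$, and $w$ so small that
\[
\Pr(n>\delta N)\le2^N(2w)^{\delta N}\le e^{-K_0N}.
\]
Put $\rho^2=\delta w^2N/(1+\lambda)$. By Eq.~(\ref{ham}), a point within distance $\rho$ of $\Omega_r$ either has $n>\delta N$ or produces one of at most $re^{\epsilon N/4}$ words. The first event weighs no more than one further word. So for large $N$ this neighborhood has probability at most $M(r')$ whenever $r'\ge re^{\epsilon N/3}$. By Gaussian isoperimetry its probability is at least $\Phi(\Phi^{-1}(M(r))+\rho)$. Hence
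\begin{equation}
\Phi^{-1}(M(r'))\ge\Phi^{-1}(M(r))+\rho .
\label{iso}
\end{equation}

Take $r_1=\lceil r_0e^{\epsilon N/3}\rceil$ and $r_2=\lfloor r_0e^{\epsilon N}\rfloor$, and recall that $\Phi(x-\rho)\le e^{-\rho^2/2}\Phi(x)$ for $x\le0$. If $M(r_1)\le1/2$, Eqs.~(\ref{trivial}) and (\ref{iso}) give $r_0p_{r_0}\le e^{-\rho^2/2}M(r_1)$. Otherwise they give $r_2p_{r_2}\le2e^{-\rho^2/2}[1-M(r_1)]$. By Eq.~(\ref{cheeger}), the right side is in either case at most $4(1+\lambda)Ne^{-\rho^2/2}r_1p_{r_1}$. This proves (b).

Finally, if $\lambda$ is bounded along a subsequence, then $\Delta(1)\ge cN$ along it. If $\lambda\to\infty$, take a small $\epsilon$ and $r_*=\lceil e^{\epsilon N}\rceil$. Then $\Delta=o(N)$ on $r_*\le r\le e^{H-1}$, while $\Delta(r)\le\Delta(r_*)+\log r_*$ for $r<r_*$. Letting $\epsilon\to0$ gives Eq.~(\ref{zipf}). $\square$

\medskip
For a field whose law does not depend on $N$, the Toeplitz matrices $C$ have bounded norm exactly when the spectral measure has a bounded density. Zipf's law therefore holds if and only if the power spectrum is unbounded, where lines and other singular parts count as unbounded. The frequency of the peak plays no role. For $C(t)=v(1+|t|)^{-\gamma}$, the eigenvalue $\lambda$ is of order $\sum_{|t|<N}C(t)$. In the range of Eq.~(\ref{main}), $\Delta$ is then of order $N^\gamma$ for $0<\gamma<1$, of order $N/\log N$ for $\gamma=1$, and of order $N$ for $\gamma>1$.

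The criterion can also be read off the spins. Let $\chi$ be the largest eigenvalue of $\Cov(\bs)$, and put $\kappa=\av{\cosh^{-2}h_1}$. For a unit vector $x$,
\[
\Var(x\cdot\bs)=\kappa+\Var\textstyle\sum_tx_t\tanh h_t .
\]
The last variance is at most $\lambda$ by the Poincar\'e inequality. It is at least $\kappa^2\,x\cdot Cx$ by Cauchy--Schwarz, because Gaussian integration by parts shows that the sum has covariance $\kappa\,x\cdot Cx$ with $x\cdot h$. Thus $\kappa^2(1+\lambda)\le\chi\le1+\lambda$, and Theorem 1 remains true with the susceptibility $\chi$ in place of $1+\lambda$.

{\em A finite correlation time --- }
For an Ornstein--Uhlenbeck field we can replace the constants in Eq.~(\ref{main}) by an exact function, on both sides of the typical rank. Let $\mathcal E(\theta)$ be the ground state energy of
\begin{equation}
-v\frac{d^2}{dx^2}+\frac{(x-\mu)^2}{4v}-\frac12+\theta\,\eta(x),
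\label{schr}
\end{equation}
and let $I(s)=\sup_{\theta\in\mathbb R}[\mathcal E(\theta)-\theta s]$.

\medskip\noindent
{\bf Theorem 2.} \emph{In the model (\ref{model}), fix $\mu$ and $v$, and let $C(t)=ve^{-|t|/\tau}$ with $\tau\to\infty$ and $\tau=o(N/\log N)$. For every $0<s<\log2$,}
\begin{equation}
\Delta(\lfloor e^{sN}\rfloor)=\frac N\tau\,[I(s)+o(1)] .
\end{equation}

Between the log ranks $s_1N$ and $s_2N$, the rank-frequency plot thus has mean slope $-\alpha$, with
\begin{equation}
\alpha=1+\frac1\tau\,\frac{I(s_2)-I(s_1)}{s_2-s_1}+o(1/\tau).
\label{alpha}
\end{equation}

\emph{Proof.} As in the theory of guesswork \cite{guess}, we find the large deviations of the log rank of a random word. Extend $h$ to continuous time and put $W=\int_0^N\eta(h_u)\,du$. By the Feynman--Kac formula,
\[
(\tau/N)\log\av{e^{-\theta W/\tau}}\to-\mathcal E(\theta).
\]
The ground state is simple and isolated, so $\mathcal E$ is analytic. By the G\"artner--Ellis theorem, $W/N$ obeys a large deviation principle with speed $N/\tau$ and rate $I$, which is the Donsker--Varadhan rate \cite{dz}. For each $s\in(0,\log2)$ there is a smooth trial state for Eq.~(\ref{schr}) in which $\eta$ has mean $s$, so $I(s)$ is finite. Being convex, $I$ is continuous on this interval. It vanishes only at $\bar s=\av{\eta(h_1)}$.

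Call an event negligible if its probability is at most $e^{-cN}$ for large $N$. We claim that $|\log r(\bs)-W|\le K\delta N$ outside a negligible event, for each small $\delta$ and with $K$ independent of $\delta$.

Cut time into blocks of a fixed length $\ell$ with $\log(\ell+1)\le\delta\ell$. Let $u^*=\ell\lceil u/\ell\rceil$, and put
\[
V_1=\int_0^N(h_u-h_{u^*})^2du,\qquad V_2=\sum_{t=1}^N(h_t-h_{t^*})^2 .
\]
Two of these increments in the same block have covariance at most $2v\ell/\tau$ in absolute value. In distinct blocks with a gap $g$ between them, the bound is $v(\ell/\tau)^2e^{-g/\tau}$. Summing rows, we see that each $V_i$ is the squared norm of a centered Gaussian vector whose covariance has norm $O(\ell^2/\tau)$. Its mean is $O(N\ell/\tau)=o(N)$. Gaussian concentration then makes $V_i>\delta^2N$ negligible. Outside these events $W'=\sum_t\eta(h_t)$ is within $2\delta N$ of $W$, since $|\eta'|\le1$.

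Given $h$, the variable $-\log P(\bs|h)$ has mean $W'$ and is a sum of independent nonnegative terms with second moments at most $2$. By Chernoff's bound it falls below $W'-\delta N$ with probability at most $e^{-\delta^2N/4}$. Among the remaining words, those with rank at most $e^{W'-2\delta N}$ have total conditional probability at most $e^{-\delta N}$. This bounds the rank from below.

For the other direction, let $Q(\bs)$ be the product over blocks of $[(m+1)\binom mk]^{-1}$, where a block has $m\le\ell$ spins of which $k$ are up. This is a probability distribution, so $P(\bs)\le e^{-\delta N}Q(\bs)$ is negligible. Outside this event,
\[
\log r(\bs)\le-\log P(\bs)\le-\log Q(\bs)+\delta N .
\]
Now $1/\binom mk$ is at least the probability of the block in the constant field $h_{t^*}$. The relative entropy between single spins in the fields $h_t$ and $h_{t^*}$ is at most $(h_t-h_{t^*})^2/2$. Therefore
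\[
\av{-\log Q|h}\le W'+V_2/2+\lceil N/\ell\rceil\log(\ell+1).
\]
Given $h$, the blocks contribute independent bounded terms to $-\log Q$. By Hoeffding's inequality, exceeding this mean by $\delta N$ is negligible. The claim follows.

Since $N/\tau=o(N)$, the variables $N^{-1}\log r(\bs)$ and $W/N$ are exponentially equivalent and obey the same large deviation principle \cite{dz}. For $\log r=sN+O(1)$, the quantity $-(\tau/N)\log M(r)$ thus tends to $I(s)$ if $s\le\bar s$ and to zero otherwise. The same holds for $1-M(r)$ with the inequality reversed. The Lemma completes the proof, because $\log N=o(N/\tau)$. $\square$

{\em Zipf's law without large fluctuations --- }
Theorem 1 asks only that $\lambda$ diverge, however slowly. This leaves room for Zipf's law in systems whose typical fluctuations are ordinary.

\medskip\noindent
{\bf Theorem 3.} \emph{In the model (\ref{model}), let $\mu=0$ and $C(t)=v(1+|t|)^{-\gamma}$, with fixed $v$ and $3/4<\gamma\le1$. Then Zipf's law holds, and the specific heat $\Var(E)/N$ is bounded in $N$. For $\gamma=1$, the mutual information between the first and second halves of the word is bounded as well.}

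\medskip
\emph{Proof.} Zipf's law follows from Theorem 1. For the specific heat, we first show that $C^{-1}$ has nonpositive off-diagonal entries. We have $C(t)=v\int_0^1x^{|t|}m(dx)$ with $m(dx)=(-\log x)^{\gamma-1}dx/\Gamma(\gamma)$. The power spectrum is therefore
\begin{equation}
f(\omega)=v\int_0^1\frac{(1-x^2)\,m(dx)}{(1-x)^2+xy},\quad y=2-2\cos\omega .
\label{stieltjes}
\end{equation}
This is a Stieltjes function of $y$. The reciprocal of such a function has the form $q_0+q_1y+\int_0^\infty y(y+u)^{-1}\nu(du)$, with $q_0,q_1,\nu\ge0$ \cite{ssv}. The Fourier coefficients of $y$ and of $y/(y+u)$ are nonpositive apart from the zeroth. Also, $1/f$ is continuous and vanishes at $\omega=0$. Hence $1/f=q(1-\hat\Pi)$, where $q>0$ and $\Pi$ is the step distribution of a random walk on $\mathbb Z$, and $qC(t)$ is the Green function of that walk. Watching the walk only on $\{1,\dots,N\}$ gives a substochastic matrix $\Pi'$ with the same Green function there. So $C^{-1}=q(1-\Pi')$ has the stated signs.

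For such a matrix, the covariance estimate of Otto and Menz \cite{menz} applies. It gives $|\Cov(h_t,h_{t'})|\le C(t-t')$ under any density proportional to $\exp[-\frac12h\cdot C^{-1}h-\sum_tV_t(h_t)]$ with smooth convex $V_t$. The energy
\[
E(\bs)=-\log\Big\langle \prod_t\frac{e^{h_t\sigma_t}}{2\cosh h_t}\Big\rangle
\]
extends to real $\bs$, and its Hessian is minus a covariance of this kind. Integrating over two coordinates gives $|D_tD_{t'}E|\le4C(t-t')$ for $t\ne t'$.

Flipping spin $t$ multiplies $P(\bs)$ by $\av{e^{-2h_t\sigma_t}|\bs}$. With Jensen's inequality this gives $e^{|D_tE|}\le\av{e^{2|h_t|}|\bs}$, and so $\av{(D_tE)^2}\le K$. Equation (\ref{es}) now shows that $\av{\Var(E|h)}\le KN$.

It remains to bound the variance of $G(h)=\av{E|h}$. Its Hessian $G''$ has entries $\phi'(h_t)\phi'(h_{t'})\av{D_tD_{t'}E|h}$ off the diagonal and $\phi''(h_t)\av{D_tE|h}$ on it. Every entry thus has root mean square at most $KC(t-t')$. Since $\mu=0$, the function $G$ is even and its gradient has mean zero. We can therefore apply the Poincar\'e inequality twice in the variable $C^{-1/2}h$, which gives
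\begin{align*}
\Var\,G&\le\av{\mathrm{tr}\,G''CG''C}\le K\,\mathrm{tr}\,C^4\\
&\le KN\Big(\sum_{t\in\mathbb Z}C(t)^{4/3}\Big)^3 .
\end{align*}
The last step is Young's convolution inequality. The sum converges for $\gamma>3/4$, so $\Var(E)\le KN$.

For $\gamma=1$ the spectrum is
\[
f(\omega)=-v-2v\,\mathrm{Re}\,[e^{-i\omega}\log(1-e^{i\omega})].
\]
It is positive by Eq.~(\ref{stieltjes}), and smooth away from zero. Near zero the even function $g=\log f$ obeys $|g'(\omega)|\le K/(|\omega|\log|\omega|^{-1})$. Its radial extension to the plane thus has a square-integrable gradient near the origin. By the trace theorem $g$ has half a derivative in $L^2$, that is, $\Sigma=\sum_{k\ge1}k|\hat g_k|^2<\infty$. The strong Szeg\H{o} theorem \cite{simon} then gives $\log\det C=N\hat g_0+\Sigma+o(1)$. Hence the information between the two halves of $h$ tends to $\Sigma/2$. By data processing, the halves of $\bs$ share no more information than the halves of $h$. $\square$

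{\em A refractory neuron --- }
The simulated neuron of Ref.~\cite{snm} has a hard refractory period, so its spins interact even at fixed $h$. To include it, let $\sigma_t=1$ denote a spike and take
\begin{equation}
\Pr(\sigma_t=1|\sigma_{<t},h)=\phi(h_t+U_t),\quad
U_t=\!\!\sum_{\substack{1\le j\le R\\ \sigma_{t-j}=1}}\!\!J_j .
\label{glm}
\end{equation}
The range $R\ge1$ and the couplings $J_j\in[-\infty,\infty)$ are fixed, there are no spikes before $t=1$, and $h$ is as in Eq.~(\ref{model}). Hard refractoriness is the case $J_j=-\infty$.

\medskip\noindent
{\bf Theorem 4.} \emph{Theorem 1(a) holds for the model (\ref{glm}), with constants that also depend on $R$ and the couplings. Zipf's law again holds if and only if $\lambda\to\infty$.}

\medskip
\emph{Proof.} Let $\mathcal U$ be the set of finite values of $U_t$, and $U_*$ their largest absolute value. Whatever its past, bin $t$ is silent with probability at least $1-\phi(h_t+U_*)$. After $R$ silent bins, its entropy given $h$ and the past is $\eta(h_t)$. Hence $H\ge cN$. Three steps of the earlier proof must be changed.

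First we replace the Lemma. The scores $\partial\log P(\bs|h)/\partial h_t=\sigma_t-\tanh(h_t+U_t)$ are martingale differences of variance at most one, so Eq.~(\ref{total}) still holds. Let $A$ be the set of the top $r$ words, and let $\bs,\bs'$ be independent responses to the same $h$. Then
\[
M(1-M)\le(1+\lambda)\Pr(\bs\in A,\ \bs'\notin A).
\]
For $-R\le k\le N$, let $\bs^k$ copy $\bs$ up to time $k$, stay silent for $R$ bins, and copy $\bs'$ afterwards. These words run from $\bs'$ to $\bs$, and $\bs^k$ differs from $\bs^{k+1}$ only in bins $k+1$ and $k+R+1$. Let $A_k$ be the set of words outside $A$ that differ from a word of $A$ only in these two bins. Then $P(A_k)\le3rp_r$, and on the event above $\bs^k\in A_k$ for some $k$.

A spliced word $x$ contains no forbidden pair of spikes. The probability that $\bs^k=x$, given $h$, is at most the product of the one-step factors of $P(x|h)$ with those for $k<t\le k+2R$ omitted. It is therefore at most $Y_kP(x|h)$, where
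\[
Y_k=\prod_{t=k+1}^{k+2R}(1+e^{2|h_t|+2U_*}),\qquad\av{Y_k^2}\le K .
\]
Cauchy--Schwarz gives $\Pr(\bs^k\in A_k)\le K\sqrt{rp_r}$. Summing over $k$ gives $M(1-M)\le K(1+\lambda)N\sqrt{rp_r}$. For $r\le e^{H-1}$ we conclude that
\[
-\log M(r)\le\Delta(r)\le-2\log M(r)+K\log N ,
\]
which takes the place of Eq.~(\ref{mass}).

Second, in the shift argument, count a disagreement whenever $\sigma_t$ departs from the rule ``spike if and only if $u_t>0$ and $U_t>-\infty$.'' A word is determined recursively by its disagreements. One occurs at time $t$ with probability at most $\av{e^{2|h_t|}}e^{2U_*-2|u_t|}$, so the upper bound follows as before.

Third we replace Eq.~(\ref{ham}), because one changed spike can now alter many later ones. Generate a spike when $\Phi(z_t)<\phi(h_t+U_t)$. Call bin $t$ \emph{marginal} if $|\phi(h_t+U)-\Phi(z_t)|\le w$ for some $U\in\mathcal U$, and \emph{dead} if $\Phi(z_t)>\phi(h_t+U)$ for all $U\in\mathcal U$. Put $\ell=mR$. Call $t>\ell$ \emph{safe} if the $\ell$ bins ending at $t$ include $R$ consecutive dead bins and no marginal bin.

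Suppose that $t$ is safe for $X$, and that $d_{t'}\le w$ on these $\ell$ bins. Then $X$ and $X'$ both give silence on the dead run, and they agree from there up to time $t$. Thus
\[
\mathrm{dist}(\bs,\bs')\le n(X)+\ell(1+\lambda)|X-X'|^2/w^2,
\]
where $n$ now counts the bins that are not safe.

To bound $\av n$, split the $\ell$ bins into $m$ runs of length $R$. Choose $L$ so that $h$ exceeds $L$ in a given run with probability at most $\delta/16$. By Markov's inequality, with probability at least $1-\delta/8$, at least half the runs have $h\le L$ throughout. Given $h$, each of these runs is entirely dead, independently, with probability at least $[1-\phi(L+U_*)]^R$. Choose $m$ so that the chance that none is dead is at most $\delta/8$. Then choose $w$ so that $2^{R+1}w\ell\le\delta/8$, which bounds the chance of a marginal bin. For large $N$ we get $\av n\le3\delta N/8+\ell\le\delta N/2$. The transport argument now gives Eq.~(\ref{lower}) with its right side divided by $\ell$. The criterion $\lambda\to\infty$ follows from the two bounds as in Theorem 1. $\square$

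{\em Discussion --- }
A Gaussian hidden variable need not be constant across a word to produce Zipf's law. Any diverging Ornstein--Uhlenbeck correlation time is enough, even if a word spans many such times, and so is a spectral peak of diverging height at any frequency. The stronger property that $rp_r$ is at most polynomially small in $N$, over the range of Eq.~(\ref{main}), holds exactly when $\lambda$ is at least of order $N/\log N$.

These are statements about large $N$, and they do not by themselves account for the $40$-bin words of Ref.~\cite{snm}. When $\lambda\ll N$, Eq.~(\ref{lower}) shows that the words well above the typical rank in frequency carry little total probability, so many samples are needed to see them. This also explains Theorem 3: the rank-frequency plot is shaped by rare stimuli, while the specific heat at unit temperature is set by typical ones. We make no claim that the spectrum decides the matter for non-Gaussian fields, although the Lemma holds for any field with Poincar\'e constant $\lambda$.

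Reference \cite{snm} proposed testing the hidden-variable mechanism by changing the variance of the stimulus. Our results suggest a second test, in which the variance is held fixed and the bandwidth is changed. For conditionally independent spins with $\chi\lesssim N/\log N$, the product $\chi\Delta/N$ must stay between two positive constants over the range of Eq.~(\ref{main}), and it involves only the spikes. For a slow Ornstein--Uhlenbeck stimulus, Eq.~(\ref{alpha}) gives the departure of the exponent from one with no parameters beyond those of the field.

\end{document}
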